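# Convergence of the Edited Nearest Neighbor: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A short proof is given of Wilson's theorem that the nearest neighbor remaining after editing converges in probability to the sample to be classified. The samples are independent and identically distributed in Euclidean space, there are finitely many classes, each with a density, and the number of neighbors used in editing is fixed. The proof adds a few samples to the data and bounds the probability of one event from above and from below. It needs no continuity of the densities and no independence between editing decisions. It also shows that a fixed sphere of positive probability is left empty with probability $O(1/N)$, where $N$ is the sample size.**

## I. Introduction

The edited nearest neighbor rule has three stages. 1) Each preclassified sample is compared with the vote of its $K$ nearest neighbors. 2) The samples that disagree with their votes are deleted. 3) A new sample receives the class of the nearest survivor. Such a rule is local only if editing leaves some survivor close to the new sample. The difficulty in proving this is that nearby samples vote on one another, so the deletions are dependent.

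Cover and Hart [1] proved that the nearest neighbor converges when there is no editing. Wilson [2] introduced the edited rule and proved convergence after editing, for densities that are continuous with probability one. This is the central result of his paper (Theorems 3 and 3′, proved in his Appendix III), and it is the result reproved here. His argument packs $N^{1/2}$ shrinking spheres into a neighborhood and uses Chernoff's bound to find samples that are edited independently. Wagner [3] replaced it by an argument that he describes as "somewhat simpler," the simplest earlier proof of which I know. I have seen only the abstract of [3], so detailed comparisons below are with [2].

The present proof does not estimate the dependence between deletions at all. It looks for an isolated group of $K+1$ samples of one class, which editing cannot touch. If the data often contained no such group, then $K+1$ added samples would form the *only* such group more often than symmetry allows.

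The ingredients have precedents. Isolated groups of $K+1$ points are used to disconnect nearest neighbor graphs by Balister *et al.* [4] and Linderman *et al.* [5]. Altering a random configuration at a controlled cost in probability is the "finite energy" device of percolation theory [6]. The symmetry count is of the leave-one-out kind used by Vapnik and Chervonenkis [7]. I have not seen these ideas combined for the editing problem, and no result of these papers is assumed.

### The Samples

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\ldots$ be independent and identically distributed in $E^d\times\{1,\ldots,M\}$, where $E^d$ is $d$-dimensional Euclidean space and $M$ is finite. Class $m$ has prior probability $\eta_m$ and density $f_m$. The sample to be classified is $X$, and the preclassified samples are $(X_i,\theta_i)$, $i=1,\ldots,N$.

### The Editing Procedure

Fix $K\ge1$ and let $N>K$. For each $i$, find the class most frequent among the $K$ nearest neighbors of $X_i$ in the other $N-1$ samples. Then delete, simultaneously, all samples whose own class differs from the class so found. Ties in distance or in the vote may be broken in any way.

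Let $X_{EK}^{[1]}(x,N)$ be the survivor nearest to $x$. If there is no survivor, its distance from $x$ is taken to be infinite.

## II. Preliminary Development

### Islands

*Definition:* An *island* of a set of samples is a group of $K+1$ of them, all of one class, whose diameter is less than the distance from the group to every other sample.

The $K$ nearest neighbors of a member of an island are exactly the other members. Three facts follow at once.

a) Every member of an island survives editing, since its vote is unanimous.

b) Distinct islands are disjoint, since any one member determines its island.

c) An island remains an island when samples outside it are removed.

## III. Asymptotic Properties of the Edited Nearest Neighbor

### Convergence After Editing

Both theorems assume the model of Section I, in which $K$ is fixed and the densities are arbitrary. They are proved in Appendix I.

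**Theorem 1.** $X_{EK}^{[1]}(X,N)\xrightarrow{P}X$ as $N\to\infty$.

**Theorem 1′.** If every neighborhood of $x$ has positive probability, then for each $\varepsilon>0$ there is a constant $C$, independent of $N$, such that

$$P\big[\|X_{EK}^{[1]}(x,N)-x\|\ge\varepsilon\big]\le \frac{C}{N}.$$

These contain Theorems 3 and 3′ of [2], including the $M$-class version in Wilson's appendix. The continuity hypotheses have been removed, and the second theorem now has a rate.

By a) and c), an island survives any number of rounds of editing with the same $K$. Both theorems therefore also hold for the repeated editing considered by Tomek [8].

### Relation to the Asymptotic Risk

Suppose, as in [2], that the $f_m$ are continuous at $X$ with probability one. By Theorem 1 and the continuous mapping theorem, the densities and the *a posteriori* class probabilities at the edited neighbor converge in probability to their values at $X$. This gives parts a) and b) of Wilson's Theorem 4 for that neighbor.

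Wilson goes on to give a formula for the limiting decision probability, and hence the risk, of the edited rule. That formula is not claimed here. It treats the nearest survivor as a typical survivor, and it is false in general. As I recall, the objection is due to Penrod and Wagner [9]. Appendix II gives a short counterexample.

## IV. Conclusions

For fixed $K$ and classes with densities, convergence of the edited nearest neighbor follows from one symmetry count and one convexity inequality. The continuity estimates, sphere-packing lemma, Chernoff bounds, and search for independently edited samples in [2] are all avoided, as is the separate treatment of points where the density vanishes. No law of large numbers is used, and the limiting probability of retaining a sample is never calculated.

## Appendix I

### Convergence of the Edited Nearest Neighbor

*Proof of Theorems 1′ and 1:* Let $x$ be as in Theorem 1′, and let $S$ be the open sphere of radius $\varepsilon$ centered at $x$. Let $q_N$ be the probability that the $N$ preclassified samples have no island in $S$. By a), Theorem 1′ follows if $q_N\le C/N$.

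Draw $K+1$ extra samples, $(X_i,\theta_i)$ for $i=N+1,\ldots,N+K+1$. Let $A$ be the event that

- the $N$ old samples, taken alone, have no island in $S$, and
- the extra samples form an island in $S$ of the enlarged set.

There are three steps.

1) $P[A]$ is at most a constant times $N^{-K-1}$.
2) $P[A]$ is at least a positive constant times $q_NN^{-K}$.
3) The two bounds give Theorem 1′, and averaging over $x$ gives Theorem 1.

*Details of Proof:*

**1)** On $A$, the extra samples are the *only* island in $S$ of the enlarged set. Indeed, any other would consist of old samples by b), and would be an island of the old samples by c).

As $T$ ranges over the groups of $K+1$ indices, the events "$T$ is the only island in $S$" are disjoint. By symmetry they are equally probable. Hence

$$P[A]\le\binom{N+K+1}{K+1}^{-1}\le\frac{(K+1)!}{N^{K+1}}. \tag{1}$$

**2)** Choose a class $m$ for which the measure $\nu(B)=P[X\in B,\ \theta=m]$ has $\nu(S)=2a>0$. Since $\nu$ has a density, there is a $\delta>0$ such that $\nu(B)\le a$ for every Borel set $B$ of volume at most $\delta$.

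Let $r$ be the radius of a sphere of volume $\delta/N$. Since $r^d$ is a constant multiple of $1/N$, a cubical grid cuts $S$ into $L\le cN$ cells of diameter at most $r$, with $c$ independent of $N$.

Condition on the old samples, and erase from the cells every point at distance at most $r$ from an old sample. The erased volume is at most $\delta$. The trimmed cells $G_1,\ldots,G_L$ therefore satisfy $\sum_l\nu(G_l)\ge a$.

If the extra samples all have class $m$ and fall in the same trimmed cell, they form an island in $S$: they are within $r$ of one another and more than $r$ from every old sample. By convexity of $t^{K+1}$, the conditional probability of this is

$$\sum_{l=1}^{L}\nu(G_l)^{K+1}\ \ge\ L\Big(\frac{a}{L}\Big)^{K+1}\ \ge\ \frac{a^{K+1}}{(cN)^K}.$$

The bound holds whatever the old samples are, so

$$P[A]\ge q_N\,\frac{a^{K+1}}{(cN)^K}. \tag{2}$$

**3)** Together, (1) and (2) give

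$$q_N\le\frac{(K+1)!\,c^K}{a^{K+1}}\cdot\frac1N,$$

which proves Theorem 1′.

The passage to random $X$ is that of Cover and Hart [1]. The points having a neighborhood of probability zero are covered by the spheres of probability zero with rational centers and radii. There are countably many such spheres, so Theorem 1′ applies to almost every value of $X$. Since $X$ is independent of the preclassified samples, dominated convergence gives

$$P\big[\|X_{EK}^{[1]}(X,N)-X\|\ge\varepsilon\big]\to0$$

for every $\varepsilon>0$. Q.E.D.

## Appendix II

### A Counterexample to the Risk Formula

This appendix is not used in the proof above. Take $d=K=1$, two classes both uniform on $[0,1]$, and $\eta_1=p=0.01$. The classes of the samples are then independent of their positions. According to [2], the probability of deciding class 1 tends to

$$\frac{p^2}{p^2+(1-p)^2}<1.03\,p^2.$$

Let $H$ be the event that $X$ has adjacent preclassified samples $t<X<u<v<w$ with $X-t>v-X$ and $w-v<v-u$. On $H$, the two samples nearest to $X$ are $u$ and then $v$. Among the preclassified samples, the nearest neighbor of $u$ is $v$, and that of $v$ is $w$.

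The spacings of the $N+1$ uniform points are distributed as independent unit exponentials $Y_j$ divided by their sum, and they are independent of the rank of $X$. Thus

$$P[H]=\frac{N-3}{N+1}\,P[Y_0>Y_1+Y_2,\ Y_3<Y_2]\ \to\ E[e^{-Y_1}]\,E[e^{-Y_2}(1-e^{-Y_2})]=\frac1{12}.$$

The rule decides class 1 in each of two disjoint cases.

1) The sample nearest to $X$ and its own nearest neighbor both have class 1. This has probability $p^2$.
2) $H$ occurs and $u,v,w$ have classes $2,1,1$, so that $u$ is deleted and $v$ survives. This has probability $P[H](1-p)p^2$.

Therefore

$$\liminf_{N\to\infty}P[\text{decide class 1}]\ \ge\ p^2\Big(1+\frac{1-p}{12}\Big)>1.08\,p^2.$$

The probability of error is $p+(1-2p)P[\text{decide class 1}]$, so it too stays above the value given by the formula.
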